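# Approximating monotonic classifiers by a bounded number of Sugeno integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every monotonic classifier on finite scales is a maximum of Sugeno Utility Functionals (SUFs), that is, of Sugeno integrals composed with local utility functions. We ask when few SUFs suffice if a small misclassification rate $\varepsilon$ is allowed. For independent, nondegenerate attributes, we show that any classifier built from a fixed number of additive utilities, 2-additive Choquet integrals or ensembles of short rules needs a number of SUFs that is independent of the number $n$ of attributes. We determine exactly which interaction terms have this property: up to a constant, they are the nonnegative combinations of SUFs. For additive models the worst-case number is $\exp(\Theta(\varepsilon^{-2}))$, whereas rule sets can require $\exp(\Omega(\sqrt n))$ rules. Finally, we show that decision trees of SUFs can be exponentially smaller than maxima of SUFs.

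*Keywords:* Monotonic classification, Sugeno integral, decision rules, additive utility, Choquet integral, MCDA

## 1. Introduction

A monotonic classifier assigns ordered classes to objects described on ordered scales, so that improving an attribute never lowers the class. Two families of models are in common use. Numerical models add up utilities, possibly with interaction terms, and compare the resulting scores with thresholds. Qualitative models, such as sets of decision rules, use only comparisons, minima and maxima.

Sugeno Utility Functionals (SUFs) belong to the second family. One SUF can summarize many rules, but for each class it compares each attribute with only one threshold. Several SUFs are therefore needed in general, and their maxima represent all monotonic aggregation functions [6]. Brabant, Couceiro, Dubois, Prade and Rico [5] asked whether these *SUF-sets* are compact representations of rule sets. Their experiments showed limited gains. They also proposed SUFs as a bridge between rules and numerical models, and expected decision trees of SUFs to be more concise.

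In this paper we answer the compactness question for numerical models, measuring accuracy by the misclassification rate. The scale is fixed, and the attributes are independent, with level probabilities bounded away from zero.

Firstly, we prove a dichotomy (Theorem 5). Fix a family of interaction terms of bounded arity. If each term is a constant plus a nonnegative combination of SUFs, then every classifier built from a fixed number of scores using these terms is approximated by a bounded number of SUFs. The bound is independent of the number of attributes, the weights and the way the terms overlap. If some term is not of this form, no such bound exists.

Secondly, we find the optimal rate for additive models (Theorems 2 and 4): $\exp(O(\varepsilon^{-2}))$ SUFs suffice, and this cannot be improved, whatever capacities are used. A margin version of the upper bound holds for every distribution. Thirdly, we prove the expected advantage of decision trees (Theorem 7).

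Section 2 fixes the framework and Section 3 treats additive models. Section 4 presents the dichotomy, and Section 5 the comparison with trees. The Appendix reviews related results and contains the longer proofs. Table 1 lists the main notation.

| | Symbols | Meaning |
|---|---|---|
| Section 2.1 | $K$, $\top$ | scale $\{0,\dots,k-1\}$ and its top level |
| | $X$ | random description |
| | $t$, $\beta_t$ | profile and its vector of comparisons |
| | $\sigma_\varepsilon(f)$ | least number of SUFs achieving error $\varepsilon$ |
| Section 2.2 | $V$ | score |
| | $\mathcal C_b$ | Sugeno cone on $b$ attributes |
| Section 3.2 | $J(x)$ | index of the first SUF accepting $x$ |
| Section 4 | $f_{h,n}$ | thresholded sum of $n$ copies of $h$ |

Table 1: Main notation.

## 2. Qualitative and numerical models

In this section we define the two kinds of models and recall the probabilistic facts that we need.

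### 2.1. Sugeno Utility Functionals

Attributes take values in $K=\{0,\dots,k-1\}$, where $k\ge3$ is fixed. We write $\top=k-1$, and $x|_i^a$ for the description $x\in K^n$ with its $i$-th component replaced by $a$. Except in Remark 1 there are two classes, 0 and 1.

A *profile* is a vector $t\in\{1,\dots,k-1\}^n$. Put
$$\beta_t(x)=\big(\mathbf 1[x_1\ge t_1],\dots,\mathbf 1[x_n\ge t_n]\big).$$
The boxes on which $\beta_t$ is constant are the *cells* of $t$. With two classes, local utility functions are threshold functions, and Sugeno integrals are the nonconstant nondecreasing Boolean functions. Thus a *SUF* is a nondecreasing Boolean function of $\beta_t(x)$ for some profile $t$.

We also count the two constants as SUFs. This makes no difference when approximating a classifier with $f(0)=0$: the constant 0 can be deleted, and the constant 1 can be replaced by $\mathbf 1[x\ne0]$.

Every selection rule $\mathbf 1[x\ge\alpha]$ is a SUF. Its *active* attributes are those with $\alpha_i>0$. A maximum of SUFs with a common profile is a SUF, and so is the minimum of two SUFs that depend on disjoint sets of attributes.

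Let $X$ be a random description and let $0<\varepsilon<1$. We denote by $\sigma_\varepsilon(f)$ the least number of SUFs whose maximum $g$ satisfies
$$\mathbb P\big(f(X)\ne g(X)\big)\le\varepsilon .$$
For $p>0$, the distribution of $X$ is *$p$-regular* if the $X_i$ are independent and $\mathbb P(X_i=a)\ge p$ for all $i$ and $a$.

### 2.2. Scores and the Sugeno cone

Let $\mathcal H$ be a family of nondecreasing functions from $K^b$ to $\mathbb R$. An *$\mathcal H$-score* is a finite sum
$$V(x)=c+\sum_e a_e\,h_e\big(x_{i(e,1)},\dots,x_{i(e,b)}\big),\qquad a_e\ge0,\quad h_e\in\mathcal H,$$
in which each term is applied to $b$ distinct attributes. Different terms may overlap arbitrarily.

The *Sugeno cone* $\mathcal C_b$ consists of the functions $c+\sum_j a_jS_j$, where $c\in\mathbb R$, $a_j\ge0$, and the $S_j$ are SUFs on $K^b$. Membership in $\mathcal C_b$ is a finite linear feasibility problem.

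**Example 1.** If all the cuts $\mathbf 1[h\ge y]$ are SUFs, then $h\in\mathcal C_b$, because $h$ is a constant plus a nonnegative combination of its cuts. For nondecreasing utilities $u_i$, this applies to $u_1(x_1)$, to $\min_i u_i(x_i)$ and to $\max_i u_i(x_i)$. □

**Example 2.** Suppose that a nonconstant Boolean function is written $h=c+\sum_j a_jh_j$, with $a_j>0$ and with each $h_j$ nonconstant, nondecreasing and Boolean. Evaluating at the bottom and top points gives $c=0$ and $\sum_ja_j=1$. Hence every $h_j$ equals $h$. In particular, a Boolean function belongs to $\mathcal C_b$ only if it is a SUF. The function
$$h^\times(x)=\mathbf 1[x\ge(1,2)]\vee\mathbf 1[x\ge(2,1)]$$
is not a SUF [5, Example 2], so it lies outside $\mathcal C_2$. □

### 2.3. Probabilistic tools

*Bounded differences* [1]. Let $F$ be a function of independent variables such that changing the $i$-th variable changes $F$ by at most $c_i$. With $s^2=\sum_ic_i^2$ and $u\ge0$,
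$$\operatorname{Var}F\le s^2/4,\qquad \mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2s^2/8},\qquad \mathbb P(F-\mathbb EF\ge u)\le e^{-2u^2/s^2}.\tag{1}$$
If $F'$ is obtained by independently redrawing the variables in a set $D$, the conditional form of the first bound gives
$$\mathbb E(F-F')^2\le\tfrac12\sum_{i\in D}c_i^2.\tag{2}$$

*The Kolmogorov–Rogozin inequality* [16]. Let $Q(Y,\ell)=\sup_y\mathbb P(y\le Y\le y+\ell)$. There is an absolute constant $C$ such that, for independent $Y_i$ and $0<\ell_i\le1$,
$$Q\Big(\sum_iY_i,1\Big)\le C\Big(\sum_i\ell_i^2\big(1-Q(Y_i,\ell_i)\big)\Big)^{-1/2}.\tag{3}$$

*The Berry–Esseen theorem* [16]. The distribution function of a standardized sum of $n$ independent copies of $Y$ is uniformly within $C\,\mathbb E|Y-\mathbb EY|^3(\operatorname{Var}Y)^{-3/2}n^{-1/2}$ of the standard normal one.

## 3. From additive models to SUF-sets

In this section we construct SUF-sets at random and show that, for additive models, their size is optimal.

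### 3.1. Sampling SUFs

The construction starts from an unbiased estimator that uses one threshold per attribute.

**Lemma 1.** *Let $Z:K^n\to[0,\infty)$ be a random function, each realization of which is a nondecreasing function of some $\beta_t$. Suppose that $\mathbb EZ(x)=z(x)>0$ and $\mathbb EZ(x)^2\le\Lambda z(x)^2$ for all $x$. Take independent copies $Z_1,\dots,Z_m$ and independent uniform variables $U_1,\dots,U_m$ on $(0,1)$. Then the functions $S_j=\mathbf 1[Z_j\ge mU_j]$ are SUFs, and their maximum $g$ satisfies, for every $x$,*
$$\mathbb P(g(x)=1)\le z(x),\qquad \mathbb P(g(x)=0)\le\frac1{z(x)}+\frac\Lambda m .$$

*Proof.* Each $S_j$ accepts $x$ with probability $\mathbb E\min(Z(x),m)/m$. This gives the first bound.

Put $A=\min(z(x),m/\Lambda)$ and $Y=AZ(x)/z(x)\le Z(x)$. Since $\min(Y,m)\ge Y-Y^2/(4m)$, we have
$$\mathbb E\min(Z(x),m)\ge A-\Lambda A^2/(4m)\ge 3A/4 .$$
Hence $\mathbb P(g(x)=0)\le e^{-3A/4}\le1/A$. □

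**Theorem 2.** *Let $V(x)=c+\sum_iu_i(x_i)$ be nonconstant, where each $u_i$ is nondecreasing, $u_i(0)=0$ and $u_i(\top)=w_i$. Let $f=\mathbf 1[V\ge0]$.*

*(a) For every distribution of $X$ and every $m\ge2$, there are $m$ SUFs of the form $\mathbf 1\big[\sum_iw_i\mathbf 1[x_i\ge t_i]\ge\theta\big]$ whose maximum $g$ satisfies*
$$\mathbb P(f\ne g)\le\mathbb E\exp\Big(-\sqrt{2\ln m}\;\frac{|V(X)|}{\|w\|_2}\Big)+\frac1{\sqrt m}.$$

*(b) For every $p$-regular distribution, $\sigma_\varepsilon(f)\le k^{C/(p\varepsilon^2)}$, where $C$ is an absolute constant.*

*Proof.* Discard the attributes with $w_i=0$.

(a) For $\lambda>0$, draw the thresholds $t_i$ independently with
$$\mathbb P(t_i\le a)=\frac{e^{\lambda u_i(a)}-1}{e^{\lambda w_i}-1}.$$
Put $Y_i=\exp(\lambda w_i\mathbf 1[x_i\ge t_i])$ and $Z=e^{\lambda c}\prod_iY_i$. Then $\mathbb EY_i=e^{\lambda u_i(x_i)}$, so $\mathbb EZ=e^{\lambda V}$.

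With $A=e^{\lambda w_i}$ we have $Y_i^2=(1+A)Y_i-A$. Consequently
$$\frac{\mathbb EY_i^2}{(\mathbb EY_i)^2}\le\frac{(1+A)^2}{4A}=\cosh^2\frac{\lambda w_i}2\le e^{\lambda^2w_i^2/4}.$$
Lemma 1 applies with $\Lambda=\exp(\lambda^2\|w\|_2^2/4)$. Each $x$ is misclassified with probability at most $e^{-\lambda|V(x)|}+\Lambda/m$. Take $\lambda=\sqrt{2\ln m}/\|w\|_2$, average over $X$, and choose an outcome whose error is at most the average.

(b) Let $T$ be a positive integer. If at most $T$ attributes remain, $f$ is a maximum of at most $k^T$ rules. Otherwise rescale $V$ so that $\sum_i\min(w_i,1)^2=T$, and take $\lambda=1$.

Keep the factors $Y_i$ for which $w_i\le1$. When $w_i>1$, draw $t_i$ uniformly and use instead
$$Y_i=1+(k-1)\big(e^{u_i(t_i)}-e^{u_i(t_i-1)}\big)\mathbf 1[x_i\ge t_i].$$
This factor has mean $e^{u_i(x_i)}$. It has $k-1$ equally likely nonnegative outcomes, so $\mathbb EY_i^2\le k(\mathbb EY_i)^2$. Thus we may take $\Lambda=k^T$.

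An interval of length $\ell_i=\min(w_i,1)/2$ cannot contain both $0$ and $w_i$. By (3), $Q(V(X),1)=O((pT)^{-1/2})$. Summing over unit intervals gives $\mathbb Ee^{-|V(X)|}\le4Q(V(X),1)$. It suffices to take $T$ of order $1/(p\varepsilon^2)$ and $m=\lceil2k^T/\varepsilon\rceil$. □

Part (a) applies in particular to the empirical distribution of a dataset. Its SUFs are weighted majority rules that share the same weights.

### 3.2. Optimality

For a list $S_1,\dots,S_m$ of SUFs with profiles $t^1,\dots,t^m$, let $J(x)$ be the least $j$ such that $S_j(x)=1$. Put $J(x)=\infty$ if there is none.

**Lemma 3.** *If $J(x)=j<\infty$, $y\le x$, and $y$ lies in the same cell of $t^j$ as $x$, then $J(y)=j$.*

*Proof.* We have $S_j(y)=S_j(x)=1$. For $l<j$, monotonicity gives $S_l(y)\le S_l(x)=0$. □

**Theorem 4.** *Let $X$ be uniform and let $f=\mathbf 1[\sum_ix_i\ge n(k-1)/2]$. There are positive constants $c,C,\varepsilon_0,n_0$, depending only on $k$, such that for $n\ge n_0$ and $\varepsilon\le\varepsilon_0$,*
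$$\exp\big(c\min(n,\varepsilon^{-2})\big)\le\sigma_\varepsilon(f)\le\exp\big(C\min(n,\varepsilon^{-2})\big).$$
*Moreover, every set of selection rules with error at most $\varepsilon_0$ has at least $\exp(c\sqrt n)$ rules.*

*Proof.* The upper bound follows from Theorem 2 and the trivial bound $k^n$.

*Lower bound for SUFs.* Let $V=\sum_ix_i-n(k-1)/2$, and suppose that $\bigvee_{j\le m}S_j$ has error at most $\varepsilon$. Let $C_1\ge16k$ be a large constant, let $C_1/\sqrt n\le y\le1/2$, and put $\tau=y/\sqrt n$. By Berry–Esseen, the event
$$B=\{0\le V(X)\le\tau n/(4k)\}$$
has probability at least $c_1y$, where $c_1>0$ depends only on $k$.

Since $k\ge3$, we can choose levels $v_i^j\in\{1,\dots,k-1\}$ with $v_i^j\ne t_i^j$. Obtain $Y^j$ from $X$ as follows: each coordinate with $X_i=v_i^j$ is lowered by one, independently with probability $\tau$. By Lemma 3, $J(X)=j$ implies $J(Y^j)=j$.

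By (1), outside an event of probability at most $me^{-n/(2k^2)}\le me^{-1/(8y^2)}$, every $j$ has at least $n/(2k)$ coordinates that can be lowered. The number actually lowered is then binomial with mean at least $\tau n/(2k)\ge8$. By Chebyshev's inequality it exceeds $\tau n/(4k)$ with probability at least $1/2$. Therefore
$$\sum_j\mathbb P\big(J(Y^j)=j,\ V(Y^j)<0\big)\ge\tfrac12\big(c_1y-\varepsilon-me^{-1/(8y^2)}\big).\tag{4}$$

The density of $Y^j$ with respect to the uniform distribution is $\mathcal L_j=\prod_i(1+\tau\zeta_i)$, where $\zeta_i(x)=\mathbf 1[x_i=v_i^j-1]-\mathbf 1[x_i=v_i^j]$. The variable $\tau\sum_i\zeta_i(Y^j)$ bounds $\ln\mathcal L_j(Y^j)$ from above and has mean $2y^2/k\le1/6$. Since $\ln2-1/6>1/2$, (1) gives
$$\mathbb P(\mathcal L_j(Y^j)>2)\le e^{-1/(8y^2)}.$$
The sets $\{J=j,\ V<0\}$ are disjoint and consist of misclassified points. Hence the left side of (4) is at most $2\varepsilon+me^{-1/(8y^2)}$, and
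$$c_1y\le5\varepsilon+3me^{-1/(8y^2)}.$$
Take $y=\max(10\varepsilon/c_1,\,C_1/\sqrt n)$. If $\varepsilon_0$ is small and $n_0$ is large, then $m\ge(c_1y/6)e^{1/(8y^2)}\ge e^{1/(16y^2)}$.

*Lower bound for rules.* From $m$ rules with error at most $\varepsilon_0$, delete those with more than $\ell=k\ln(m/\varepsilon_0)$ active attributes. Each deleted rule holds with probability at most $\varepsilon_0/m$, so the remaining classifier $g$ has error at most $2\varepsilon_0$.

Obtain $Y$ from $X$ by setting each coordinate to 0 independently with probability $n^{-1/2}$. A rule satisfied by $X$ fails at $Y$ with probability at most $\ell/\sqrt n$. The density of $Y$ has second moment at most $e^k$. Using Cauchy–Schwarz,
$$\tfrac12-2\varepsilon_0-\ell/\sqrt n\le\mathbb Eg(Y)\le\mathbb Ef(Y)+\sqrt{2\varepsilon_0e^k}.$$
By Berry–Esseen, $\mathbb Ef(Y)$ tends to a constant below $1/2$. For small $\varepsilon_0$, this forces $\ell=\Omega(\sqrt n)$. □

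## 4. Numerical models with small SUF-sets

We now allow interactions between attributes, and several scores. For $h:K^b\to\mathbb R$ with uniform mean $\bar h$, define a classifier on $n$ disjoint blocks of $b$ attributes by
$$f_{h,n}(x^1,\dots,x^n)=\mathbf 1\Big[\sum_{l=1}^nh(x^l)\ge n\bar h\Big].$$
The following is our main result.

**Theorem 5.** *Let $\mathcal H$ be a family of nondecreasing functions from $K^b$ to $\mathbb R$.*

*(a) Suppose that $\mathcal H\subseteq\mathcal C_b$. For all $r,p,\varepsilon$ there is $N=N(k,b,r,p,\varepsilon)$ such that*
$$\sigma_\varepsilon\big(G(V_1,\dots,V_r)\big)\le N$$
*for every number of attributes, every $p$-regular distribution, all $\mathcal H$-scores $V_1,\dots,V_r$ and every nondecreasing $G:\mathbb R^r\to\{0,1\}$.*

*(b) Suppose that $h\in\mathcal H\setminus\mathcal C_b$. There are $\varepsilon,c>0$ such that, under the uniform distribution, $\sigma_\varepsilon(f_{h,n})\ge c\,n^{1/5}$ for all large $n$.*

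*Sketch of proof.* The main difficulty in (a) is to take the conjunction of conditions that need different thresholds on the same attributes. We test the first condition with SUFs that use a sparse random set of attributes, and leave the other attributes to the remaining conditions. For (b), we show that a maximum of few SUFs rarely acts on a block as anything other than one SUF. A linear form separating $h$ from $\mathcal C_b$ then distinguishes this maximum from $f_{h,n}$. The complete proofs are in Sections 2 and 3 of the Appendix.

**Corollary 6.** *Fix $k,b,r,p,\varepsilon$. Under $p$-regular distributions, $\sigma_\varepsilon$ is bounded independently of $n$ for:*

1. *nondecreasing Boolean functions of $r$ scores, each of which is an additive utility, a 2-additive Choquet integral of nondecreasing utilities, or a nonnegatively weighted vote of selection rules of length at most $b$;*
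2. *all nondecreasing classifiers that are invariant under permutations of the attributes.*

*Proof.* A 2-additive Choquet integral is a nonnegative combination of its arguments and their pairwise minima and maxima [9]. Thus item 1 follows from Example 1 and Theorem 5.

For item 2, let $V_a(x)=\#\{i:x_i\ge a\}$ for $1\le a<k$, and write $V=(V_a)_a$. If $V(x)\le V(y)$, then $x\le y$ after both are sorted. Hence $f=G(V)$, where $G(v)=\max\{f(x):V(x)\le v\}$ and $\max\emptyset=0$. □

**Remark 1.** The upper bounds extend to a finite ordered set $L$ of classes, for classifiers that send the bottom and top descriptions to the bottom and top classes. Approximate each cut $\mathbf 1[f\ge y]$, $y>0$, with error $\varepsilon/(|L|-1)$. For each nonconstant binary SUF $S$ obtained, replace the value 1 by $y$ in its capacity and local utilities, except on the full set and at the top levels. This gives an $L$-valued SUF that equals $y\wedge S$ away from the top description. Then take the maximum over all cuts.

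## 5. SUF-sets vs. decision trees

For some interaction terms, the lower bound of Theorem 5 becomes exponential.

**Theorem 7.** *Let $h:K^b\to\{0,1\}$ be nondecreasing. Suppose that its non-redundant rule set contains two distinct rules with the same active attributes. There are $\varepsilon,c>0$ such that, under the uniform distribution and for all large $n$,*
$$\sigma_\varepsilon(f_{h,n})\ge\exp\big(c\,n^{1/5}\big).$$

The proof is in Section 3 of the Appendix.

**Example 3.** The theorem applies to $h^\times$, which can also be written
$$h^\times(x)=\mathbf 1[x\ge(1,2)]+\mathbf 1[x\ge(2,1)]-\mathbf 1[x\ge(2,2)].$$
For each of these three rules, the test "at least $s$ blocks satisfy the rule" is a SUF. A decision tree using these tests determines the three counts with at most $(n+1)^3$ leaves, and so computes $f_{h^\times,n}$ exactly. A SUF-set needs $\exp(cn^{1/5})$ members even to approximate it. □

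## 6. Conclusion

We have characterized the interaction terms for which numerical classifiers admit SUF-set approximations of size independent of the number of attributes. They form the Sugeno cone, which covers several standard models of multiple criteria decision aid. Already for a plain sum, bounded SUF-sets achieve an accuracy that requires $\exp(\Omega(\sqrt n))$ selection rules.

These results describe growth with $n$ and $\varepsilon$, and do not promise readable models on small datasets. The bound in Theorem 5(a) is effective but very large, and we obtain the right dependence on $\varepsilon$ only for additive models. We also leave open whether the lower bound of Theorem 7 holds for every term outside the cone.

## Appendix

### 1. Overview of related results

The correspondence between Sugeno integrals and single-threshold rules is due to Greco, Matarazzo and Słowiński [10]. SUFs are closely related to the noncompensatory sorting model of Bouyssou and Marchant [2]. Maxima of SUFs were introduced in [6] and studied algorithmically in [5]. For the sorting method ELECTRE TRI-nB, Bouyssou, Marchant and Pirlot treat an unrestricted number of profiles in [4], and one or two profiles with unanimity in [3]. We know of no earlier approximation bound for SUF-sets that is independent of $n$, even for the sum of the attributes.

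The closest approximation result is that of O'Donnell and Wimmer [15]. Building on a random construction of Talagrand [17], they show that approximating Boolean majority by a disjunctive normal form takes $2^{\Theta(\sqrt n)}$ terms. The statement about rules in Theorem 4 is a routine analogue of their lower bound. De, Nadimpalli and Servedio [7] use random tests on subsets of coordinates to approximate convex bodies. The size bounds in these constructions grow with the dimension.

Several of our tools have known antecedents. Lemma 1 is a rejection-sampling argument, suggested by the Poisson functional representation of Li and El Gamal [12]. The lower bound for SUFs in Theorem 4 was suggested by Nazarov's $O(\sqrt{\log m})$ bound on the Gaussian surface area of a polytope with $m$ facets; see [11, 13]. Lemma 3 plays the role that convexity has there. The recursive restriction in Lemma 12 follows the pattern of regularity lemmas for polynomial threshold functions [8]. Section 3 below uses a Russo-type formula and the standard Fourier expansion on product spaces [14].

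### 2. Proof of Theorem 5(a)

Throughout this section the attributes are independent, and all constants may depend on $k$ and $b$.

When $\mathcal H\subseteq\mathcal C_b$, every $\mathcal H$-score can be written
$$V=c+\sum_ea_eg_e,\qquad a_e>0,$$
where each $g_e$ is a nonconstant SUF depending on at most $b$ attributes. We call such an expression a *Sugeno score*. It is *single-profile* if all the $g_e$ have a common profile.

We write $i\in e$ when $g_e$ depends on attribute $i$. The *load* of $i$ is $w_i=\sum_{e\ni i}a_e$, and the *norm* of $V$ is $\|V\|=(\sum_iw_i^2)^{1/2}$. Changing $x_i$ changes $V$ by at most $w_i$. Also,
$$\sum_{e,e':\ e\cap e'\ne\emptyset}a_ea_{e'}\le\|V\|^2.\tag{5}$$
Fixing some attributes at values $a$ gives a Sugeno score $V^a$, in which constant terms are absorbed into $c$. This never increases a load, and it preserves the single-profile property.

A pair $(f^-,f^+)$ of Boolean functions is *$(N,\varepsilon)$-interpolable* if some maximum $g$ of at most $N$ SUFs satisfies $f^-(X)\le g(X)\le f^+(X)$ with probability at least $1-\varepsilon$.

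**Lemma 8.** *Let $f^+$ be nondecreasing and let $H$ be a set of attributes. Suppose that, for every $a\in K^H$, the restriction of $(f^-,f^+)$ to $x_H=a$ is $(N,\varepsilon k^{-|H|})$-interpolable. Then $(f^-,f^+)$ is $(k^{|H|}N,\varepsilon)$-interpolable.*

*Proof.* Let $g_a$ be the interpolants, and put $g=\bigvee_a(\mathbf 1[x_H\ge a]\wedge g_a)$. This is a maximum of at most $k^{|H|}N$ SUFs. With probability at least $1-\varepsilon$, all the $g_a$ satisfy their inequalities at the attributes of $X$ outside $H$. Then the term $a=X_H$ gives $g(X)\ge f^-(X)$, and monotonicity of $f^+$ gives $g(X)\le f^+(X)$. □

The next lemma is the central step.

**Lemma 9.** *For every integer $q\ge1$ and all $\delta,\varepsilon>0$, there are $\eta>0$ and $N$ with the following property. If $W_1,\dots,W_q$ are single-profile Sugeno scores with norms at most 1 and loads at most $\eta$, then the pair*
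$$\big(\mathbf 1[\min\nolimits_lW_l\ge\delta],\ \mathbf 1[\min\nolimits_lW_l>-\delta]\big)$$
*is $(N,\varepsilon)$-interpolable. The $q$ profiles may be different.*

*Proof.* We use induction on $q$. For $q=1$, take the SUF $\mathbf 1[W_1\ge0]$.

Let $q\ge2$ and write $W=W_1=c+\sum_ea_eg_e$, with loads $w_i$. If $\mathbb EW\ge\varepsilon^{-1/2}$, then $\mathbb P(W\le0)\le\varepsilon/4$ by (1). We then drop $W$ and apply the induction hypothesis with error $\varepsilon/2$. Assume from now on that $\mathbb EW<\varepsilon^{-1/2}$.

*Parameters.* Choose $\lambda$ with $e^{-\lambda\delta}=\varepsilon/4$. By (1),
$$\mathbb Ee^{\lambda W(X)}\le B:=\exp(\lambda\varepsilon^{-1/2}+\lambda^2/8).$$
Put $\varepsilon'=\varepsilon/(4B)$. Choose $0<\rho\le1/(4b)$ with $8qb\rho/\delta^2\le\varepsilon'$, and put $m=\lceil4e^{\lambda^2/\rho}/\varepsilon\rceil$. Let $\eta',N'$ be given by the induction hypothesis for $(q-1,\delta/2,\varepsilon')$. They also cover the case already treated. Set $\eta=\min(\eta',\rho/(\lambda b))$ and $N=mN'$.

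*A sparse estimator.* Put $w(e)=\sum_{i\in e}w_i$ and $\rho_e=\rho a_e/w(e)$. Then
$$\sum_{e\ni i}\rho_e\le\rho,\qquad\lambda a_e\le\rho_e,\qquad\sum_e\frac{a_e^2}{\rho_e}=\frac{\|W\|^2}\rho\le\frac1\rho.\tag{6}$$
Let $T$ contain each term $e$ independently with probability $\rho_e$, and define
$$Z_T(x)=e^{\lambda c}\prod_{e\in T}\Big(1+\frac{u_e(x)-1}{\rho_e}\Big),\qquad u_e=\exp(\lambda a_eg_e).$$
This is a nondecreasing function of the comparisons of one profile. It depends only on the set $I$ of attributes occurring in $T$.

For fixed $x$, the random factor contributed by $e$ has mean $u_e$ and second moment at most
$$u_e^2+(u_e-1)^2/\rho_e\le u_e^2\,(1+\lambda^2a_e^2/\rho_e).$$
By (6), Lemma 1 applies with $z=e^{\lambda W}$ and $\Lambda=e^{\lambda^2/\rho}$. It produces SUFs $S_1,\dots,S_m$ from independent sets $T_1,\dots,T_m$. With probability at least $1-\varepsilon/2$ over $X$ and the construction,
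$$\mathbf 1[W(X)\ge\delta]\le\bigvee_jS_j(X)\le\mathbf 1[W(X)>-\delta].\tag{7}$$

*The remaining conditions.* Given $T$, let $\nu_T$ be the distribution on $K^I$ whose density with respect to the law of $X_I$ is proportional to $Z_T$. Draw $Y$ from $\nu_T$. Let $g_{T,Y}$ be the interpolant given by the induction hypothesis for $W_2^Y,\dots,W_q^Y$. It uses only attributes outside $I$.

Do this independently for each $j$, and put
$$g=\bigvee_j\big(S_j\wedge g_{T_j,Y_j}\big).$$
This is a maximum of at most $N$ SUFs. Let $\mathcal E$ be the set of triples $(x,T,Y)$ that violate
$$\mathbf 1[\min\nolimits_{l\ge2}W_l(x)\ge\delta]\le g_{T,Y}(x)\le\mathbf 1[\min\nolimits_{l\ge2}W_l(x)>-\delta].$$
Call $j$ *faulty* if $S_j(X)=1$ and $(X,T_j,Y_j)\in\mathcal E$. If (7) holds and no index is faulty, then $g(X)$ satisfies the required inequalities.

Given $(X,T_j,Y_j)$, the probability that $S_j(X)=1$ is at most $Z_{T_j}(X)/m$. The expected number of faulty indices is therefore at most
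$$\mathbb E\big[Z_T(X)\mathbf 1_{\mathcal E}\big]\le B\,\mathbb P^*(\mathcal E),\tag{8}$$
where $\mathbb P^*$ is the law of $(X,T,Y)$ reweighted by $Z_T(X)/\mathbb Ee^{\lambda W(X)}$.

*The reweighted law.* Two properties of $\mathbb P^*$ follow from its definition.

- Given $T$, the vectors $X_I$, $Y$ and $X_{I^c}$ are independent. The first two have law $\nu_T$, and the third has its original law.
- Given $X$, the terms belong to $T$ independently, with probabilities $(\rho_e+u_e-1)/u_e\le\rho_e+\lambda a_e\le2\rho_e$.

Connect two attributes if they occur in a common term of $T$. Let $C_i$ be the connected component of $i\in I$, and put $C_i=\emptyset$ for $i\notin I$. Each member of $C_i$ lies in the last term of a chain of distinct terms of $T$, in which the first term contains $i$ and consecutive terms intersect. By (6) and the second property, the expected number of such chains of length $\ell$ is at most $2\rho(2b\rho)^{\ell-1}$. Hence
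$$\mathbb E^*|C_i|\le\sum_{\ell\ge1}(2b\rho)^\ell\le4b\rho .$$

The measure $\nu_T$ is a product over the components. Let $w_{li}$ denote the loads of $W_l$. Apply (2) conditionally on $T$, treating each component as one variable, and then use Cauchy–Schwarz:
$$\mathbb E^*\big(W_l(X)-W_l^Y(X)\big)^2\le\tfrac12\,\mathbb E^*\sum_C\Big(\sum_{i\in C}w_{li}\Big)^2\le\tfrac12\sum_iw_{li}^2\,\mathbb E^*|C_i|\le2b\rho .$$
So all these differences are smaller than $\delta/2$ in absolute value, except with probability $8qb\rho/\delta^2\le\varepsilon'$. By the first property, $g_{T,Y}$ violates its own interpolation inequalities with probability at most $\varepsilon'$. If neither exception occurs, the triple is outside $\mathcal E$.

Thus $\mathbb P^*(\mathcal E)\le2\varepsilon'$, and (8) is at most $\varepsilon/2$. The total failure probability is at most $\varepsilon$, so some outcome of the construction is the required interpolant. □

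Below, $V=(V_1,\dots,V_r)$, and $V\pm\delta$ is understood componentwise.

**Lemma 10.** *For all $r,\delta,\varepsilon$ there are $\eta=\eta(r,\delta,\varepsilon)>0$ and $N$ such that the following holds. If $V_1,\dots,V_r$ are Sugeno scores with norms at most 1 and loads at most $\eta$, and $G:\mathbb R^r\to\{0,1\}$ is nondecreasing, then $(G(V-\delta),G(V+\delta))$ is $(N,\varepsilon)$-interpolable.*

*Proof.* Suppose first that each score is single-profile. By (1), $V(X)$ is within sup-distance $\sqrt{r/\varepsilon}$ of its mean, except with probability $\varepsilon/4$. Let $\Gamma$ be the set of points $\gamma\in(\delta/2)\mathbb Z^r$ that satisfy $G(\gamma)=1$ and are within sup-distance $\sqrt{r/\varepsilon}+\delta$ of this mean. Its size is at most some $M=M(r,\delta,\varepsilon)$.

For each $\gamma\in\Gamma$, apply Lemma 9 to the scores $V_l-\gamma_l$, with tolerance $\delta/2$ and error $\varepsilon/(2M)$. Let $g$ be the maximum of the interpolants, and consider a point outside all the exceptional events.

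- If $g=1$, then $V+\delta\ge\gamma$ for some $\gamma\in\Gamma$, so $G(V+\delta)=1$.
- If $G(V-\delta)=1$, then some $\gamma\in\Gamma$ lies between $V-\delta$ and $V-\delta/2$, so $g=1$.

We now reduce the general case to this one. Consider one score $V_l=c+\sum_ea_eg_e$. Draw $d\ge k^b$ independent uniform profiles $t^1,\dots,t^d$. A term $e$ *fits* $t^s$ if its thresholds agree with $t^s$ on its attributes. This has probability $\pi_e\ge k^{-b}$. Put
$$W_{ls}=\sum_{e\text{ fits }t^s}\frac{a_e}{d\pi_e}\,g_e .$$
Each $W_{ls}$ is single-profile, and its loads do not exceed those of $V_l$. Moreover,
$$V_l-\sum_sW_{ls}=c+\sum_ea_e\xi_eg_e,$$
where the coefficients $\xi_e$ depend only on the profiles and satisfy $\mathbb E\xi_e^2\le k^b/d$.

Terms on disjoint attributes are independent. Thus the variance over $X$ of this difference is at most $\sum_{e\cap e'\ne\emptyset}a_ea_{e'}|\xi_e\xi_{e'}|$. By (5) and Cauchy–Schwarz, some choice of profiles makes it at most $k^b/d$.

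Take $d\ge8rk^b/(\varepsilon\delta^2)$. Except with probability $\varepsilon/2$, every $V_l$ is then within $\delta/2$ of a constant plus $\sum_sW_{ls}$. Apply the single-profile case to these $rd$ scores, with tolerance $\delta/(2d)$ and error $\varepsilon/2$. □

**Lemma 11.** *Lemma 10 holds without the bound on the loads, with a larger $N=N(r,\delta,\varepsilon)$.*

*Proof.* Let $w_i$ be the largest of the $r$ loads of attribute $i$, so that $\sum_iw_i^2\le r$. Define
$$\eta_0=1,\qquad\eta_{s+1}=\min\Big(\eta_s,\ \eta\big(r,\delta/2,\tfrac12\varepsilon k^{-r/\eta_s^2}\big)\Big).$$
The sets $D_s=\{i:\eta_{s+1}<w_i\le\eta_s\}$ are disjoint. Hence some $s<\lceil4r^2/(\varepsilon\delta^2)\rceil$ satisfies $\sum_{i\in D_s}w_i^2\le\varepsilon\delta^2/(4r)$.

By (2) and averaging, there is $z\in K^{D_s}$ such that $|V_l-V_l^z|\le\delta/2$ for all $l$, except with probability $\varepsilon/2$. The set $H=\{i:w_i>\eta_s\}$ has at most $r/\eta_s^2$ elements. After fixing $z$ and any $a\in K^H$, all loads are at most $\eta_{s+1}$.

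Lemmas 10 and 8 now interpolate $(G(V^z-\delta/2),G(V^z+\delta/2))$ with error $\varepsilon/2$ and a bounded number of SUFs. This interpolant has the required property. □

It remains to show that a small shift of a score rarely changes the class. This is the only step that uses $p$-regularity.

**Lemma 12.** *For all $p,\varepsilon$ there are $\delta>0$ and $M$ with the following property. Let $X$ be $p$-regular, let $V$ be one Sugeno score, and let $F:\mathbb R\times K^n\to\{0,1\}$ be nondecreasing. Then some set $H$ of at most $M$ attributes satisfies*
$$\mathbb P\Big(F\big(V(X)-\delta\|V^{X_H}\|,\,X\big)\ne F\big(V(X),X\big)\Big)\le3\varepsilon .$$
*Every larger set satisfies the same inequality.*

*Proof.* The last statement holds because restrictions do not increase norms.

Put $\pi=p^b$. Choose $0<\tau\le1$ with $e^{\tau^2/p}-1\le\varepsilon^2$, and set
$$\eta=\frac{\varepsilon\tau\pi^2}{4b^2},\qquad\delta=\frac{\pi\eta}2\le\frac{\tau\pi}{2b}.$$
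Write $f(x)=F(V(x),x)$ and $f^-(x)=F(V(x)-\delta\|V\|,x)\le f(x)$. We claim that at least one of the following holds.

A. $\mathbb E(f-f^-)\le2\varepsilon$.

B. There is a set $D$ of at most $\eta^{-4}$ attributes such that $\mathbb E[f-f^-\mid X_D=\top]\le\Delta+\varepsilon$, where $\Delta=\mathbb E[f\mid X_D=\top]-\mathbb E[f\mid X_D=0]$.

If $\|V\|=0$, then A holds. Otherwise rescale so that $\|V\|=1$, and let $\omega$ be the largest load.

*Case $\omega\le\eta$.* Let $\xi_i$ be independent Bernoulli variables with means $\tau w_i$. Obtain $X'$ from $X$ by setting coordinate $i$ to 0 when $\xi_i=1$. The density of $X'$ with respect to the law of $X$ has second moment at most $\prod_i(1+\tau^2w_i^2/p)\le1+\varepsilon^2$. Hence $\mathbb Ef(X')\ge\mathbb Ef(X)-\varepsilon$. Also,
$$V(X)-V(X')\ge Y:=\frac1b\sum_e\sum_{i\in e}a_e\xi_i\big(g_e(X)-g_e(X|_i^0)\big).$$
Each difference equals 1 with probability at least $\pi$, so $\mathbb EY\ge\tau\pi/b$.

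Summands belonging to disjoint terms are independent. For any other two summands, the expected product is at most $a_ea_{e'}\tau\eta/b^2$. Thus (5) gives $\operatorname{Var}Y\le\tau\eta$, and
$$\mathbb P(Y<\delta)\le\frac{4b^2\eta}{\tau\pi^2}=\varepsilon .$$
When $Y\ge\delta$ we have $f(X')\le f^-(X)$. This proves A.

*Case $\omega>\eta$.* Let $i_0$ have load $\omega$, and let $D=\{i:w_i\ge\eta\omega\}$. Then $i_0\in D$ and $|D|\le\eta^{-4}$. For values $y$ of the other attributes,
$$V(\top,y)-V(0,y)\ge Y(y):=\sum_{e\ni i_0}a_e\big(g_e(\top,y)-g_e(0,y)\big).$$
Each of these terms depends on $i_0$, so $\mathbb EY\ge\pi\omega$.

An attribute $i\notin D$ changes $Y$ by at most $c_i=\sum_{e\ni i_0,i}a_e\le\eta\omega$, and $\sum_ic_i\le b\omega$. By (1), $\operatorname{Var}Y\le b\eta\omega^2/4$. Therefore $Y\ge\pi\omega/2\ge\delta$, except with probability $b\eta/\pi^2\le\varepsilon$. When $Y\ge\delta$ we have $f^-(\top,y)\ge f(0,y)$. This proves B.

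*Iteration.* Reveal attributes in rounds, applying the claim in each round to the current restrictions of $V$ and $F$. If A holds, stop. Otherwise reveal $X_D$, and stop if $\Delta\le\varepsilon$ and $X_D=\top$. Whenever the process stops, a shift by $\delta$ times the current norm changes $F$ with conditional probability at most $2\varepsilon$.

Put $\alpha=p^{\eta^{-4}}$. A round with A, or with $\Delta\le\varepsilon$, stops with probability at least $\alpha$. The expected number of such rounds is at most $1/\alpha$.

In any other round, the martingale $\mathbb E[f\mid\text{revealed values}]$ has an increment of conditional variance at least $\alpha\varepsilon^2/2$. Its total variance is at most $1/4$, so the expected number of these rounds is at most $1/(2\alpha\varepsilon^2)$.

By Markov's inequality, the process stops within $R=\lceil2/(\alpha\varepsilon^3)\rceil$ rounds with probability at least $1-\varepsilon$. Let $H$ contain every attribute that can be revealed in the first $R$ rounds. Its size is bounded in terms of $k$, $\eta$ and $R$, and the total error is at most $3\varepsilon$. □

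*Proof of Theorem 5(a).* Let $f=G(V_1,\dots,V_r)$, and take $\delta$ from Lemma 12 with parameter $\varepsilon/(6r)$. We construct sets $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_r$ and shifts $s_l(x)=\delta\|V_l^{x_{H_l}}\|$.

Once $x_{H_{l-1}}$ is fixed, the shifts $s_1,\dots,s_{l-1}$ are constants. For each such assignment, apply Lemma 12 to the restriction of $V_l$ and to
$$F(v,x)=G\big(V_1(x)-s_1,\dots,V_{l-1}(x)-s_{l-1},\,v,\,V_{l+1}(x),\dots,V_r(x)\big).$$
Let $H_l$ be the union of $H_{l-1}$ and all the sets obtained. Introducing the shift $s_l$ changes the class with probability at most $\varepsilon/(2r)$.

The size of $H=H_r$ is bounded in terms of $k,b,r,p,\varepsilon$. Since further restriction can only reduce the shifts, the function
$$f^-(x)=G\Big(\big(V_l(x)-\delta\|V_l^{x_H}\|\big)_{l\le r}\Big)$$
satisfies $\mathbb P(f^-\ne f)\le\varepsilon/2$.

Fix $a\in K^H$. Absorb the constant scores among the $V_l^a$ into $G$, and rescale the others to norm 1, adjusting $G$ accordingly. Apply Lemma 11, with tolerance $\delta/2$, to $v\mapsto G(v-\delta/2)$. It shows that the restriction of $(f^-,f)$ is interpolable with error $\varepsilon k^{-|H|}/2$ and a bounded number of SUFs.

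By Lemma 8, $(f^-,f)$ is $(N,\varepsilon/2)$-interpolable for some $N=N(k,b,r,p,\varepsilon)$. The interpolant differs from $f$ with probability at most $\varepsilon$. □

### 3. Proof of Theorem 5(b) and Theorem 7

Here $X$ is uniform on $(K^b)^n$, and constants may depend on $k$, $b$ and $h$. For a classifier $g$, the *section* $g_{l,x}:K^b\to\{0,1\}$ is obtained by fixing all blocks except the $l$-th at their values in $x$.

**Lemma 13.** *Let $\mathcal B$ be a set of nondecreasing Boolean functions on $K^b$. Suppose that $h$ is not a constant plus a nonnegative combination of nondecreasing Boolean functions outside $\mathcal B$. Then there are $\varepsilon,c>0$ such that, for large $n$, every nondecreasing classifier $g$ with $\mathbb P(g\ne f_{h,n})\le\varepsilon$ satisfies*
$$\sum_{l=1}^n\mathbb P(g_{l,X}\in\mathcal B)\ge c\,n^{9/20}.$$

*Proof.* A finitely generated cone is closed. By separation, there is $\psi:K^b\to[-1,1]$ such that $\mathbb E\psi=0$, $\mathbb E[\psi h]<0$, and $\mathbb E[\psi u]\ge0$ for every nondecreasing Boolean $u\notin\mathcal B$.

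For $0\le s\le s_0=n^{-1/2}$, let $\mathbb P_s$ have density $\mathcal L_s=\prod_l(1+s\psi(x^l))$. The moment $\mathbb E\mathcal L_s^{11}\le(1+2^{11}s^2)^n$ is bounded. By Hölder's inequality, every event $A$ satisfies
$$\mathbb P_s(A)\le C\,\mathbb P(A)^{10/11}.\tag{9}$$

Under $\mathbb P_{s_0}$, the mean of $\sum_lh(X^l)$ is shifted by $\sqrt n\,\mathbb E[\psi h]$. By Berry–Esseen, $\mathbb E_0f_{h,n}-\mathbb E_{s_0}f_{h,n}$ tends to a constant $2\alpha>0$. If $\varepsilon$ is small, (9) then gives $\mathbb E_0g-\mathbb E_{s_0}g\ge\alpha$ for large $n$.

On the other hand, differentiating the product density gives, with $z$ uniform on $K^b$,
$$-\frac{d}{ds}\mathbb E_sg=-\sum_l\mathbb E_s\,\mathbb E_z\big[\psi(z)g_{l,X}(z)\big]\le\sum_l\mathbb P_s(g_{l,X}\in\mathcal B).$$
By (9) and concavity, the right side is at most $Cn^{1/11}\big(\sum_l\mathbb P(g_{l,X}\in\mathcal B)\big)^{10/11}$. Integrating over $[0,s_0]$ proves the lemma, since $(\frac12-\frac1{11})\cdot\frac{11}{10}=\frac9{20}$. □

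*Proof of Theorem 5(b).* Let $\mathcal B$ consist of the nondecreasing Boolean functions that are not SUFs. Lemma 13 applies because $h\notin\mathcal C_b$. Let $g$ be a maximum of $m$ SUFs.

Consider two of them, $S$ and $S'$, with profiles $t$ and $t'$, and put $D=\{i:t_i\ne t_i'\}$. We say that they *conflict at* $i\in D$ if their sections on the block of $i$ both depend on $i$. If there is no conflict in a block, all $m$ sections have a common profile, and the section of $g$ is a SUF. We show that the expected number of conflicts of each pair is bounded.

Let $\chi_i$ and $\chi_i'$ be the standardized versions of $\mathbf 1[X_i\ge t_i]$ and $\mathbf 1[X_i\ge t_i']$. Their correlation is 1 for $i\notin D$. For $i\in D$ it lies in $[0,\rho]$, where $\rho<1$ depends only on $k$. Expand
$$S=\sum_A\hat S(A)\prod_{i\in A}\chi_i,\qquad S'=\sum_A\hat S'(A)\prod_{i\in A}\chi_i'.$$
For an attribute $i$ in a block $B$, put
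$$R_i=\mathbb E[S\chi_i\mid X_{B^c}]=\sum_{A:\ A\cap B=\{i\}}\hat S(A)\prod_{i'\in A\setminus\{i\}}\chi_{i'},$$
and define $R_i'$ in the same way.

By monotonicity $R_i\ge0$, with strict inequality when the section of $S$ depends on $i$. There are finitely many possible sections, so in that case $R_i\ge c$ for a constant $c>0$. The expected number of conflicts is thus at most
$$c^{-2}\sum_{i\in D}\mathbb E[R_iR_i']\le c^{-2}\sum_{A:\ A\cap D\ne\emptyset}|A\cap D|\,\rho^{|A\cap D|-1}\,|\hat S(A)\hat S'(A)|\le c^{-2}\max_{d\ge1}d\rho^{d-1}.$$
The last step uses Cauchy–Schwarz and Parseval's identity.

Summing over pairs gives $\sum_l\mathbb P(g_{l,X}\in\mathcal B)\le Cm^2$. If $g$ has error at most the $\varepsilon$ of Lemma 13, then $m=\Omega(n^{9/40})$, which implies the stated bound. □

*Proof of Theorem 7.* By Example 2, Lemma 13 applies with $\mathcal B=\{h\}$. Since $9/20-1/4=1/5$, it suffices to show that every $g=\bigvee_{j\le m}S_j$ satisfies
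$$\sum_l\mathbb P(g_{l,X}=h)\le Cn^{1/4}\ln(2m).\tag{10}$$

Let $P_j(x)=\{i:S_j(x)=1,\ S_j(x|_i^0)=0\}$ and $d_j=|P_j|$. Both are constant on the cells of $t^j$. Call $(x,i)$ *critical* if $j=J(x)$ is finite, $i\in P_j(x)$, and $J(x|_i^\top)\ne j$.

*A section equal to $h$ contains a critical pair.* Work within such a section. Let $z\ne z'$ be minimal true points of $h$ with the same support $I$, and put $j=J(z)$ and $j'=J(z')$. The point $z$ is also minimal for the section of $S_j$. Hence $t^j=z$ on $I$, and $I\subseteq P_j(z)$. Likewise $t^{j'}=z'$ on $I$, so $j\ne j'$. We may assume that $j'<j$.

Raise the coordinates of $z$ in $I$ to $\top$, one at a time. The point stays in the same cell of $t^j$, and it ends above $z'$, where $J\le j'$. The first step that changes $J$ gives a critical pair.

The left side of (10) is therefore at most $k^b\kappa$, where $\kappa$ is the expected number of attributes $i$ for which $(X,i)$ is critical.

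*Bounding $\kappa$.* Put
$$\zeta_{ji}=1-(k-t_i^j)\mathbf 1[X_i=\top],\qquad Y_j=\sum_{i\in P_j(X)}\zeta_{ji},$$
and set $Y_\infty=d_\infty=0$. Condition on a cell of $t^j$. For $i\in P_j$, the variable $X_i$ is uniform on $\{t_i^j,\dots,\top\}$, so
$$\mathbb E\big[\mathbf 1[J=j]\,\zeta_{ji}\mid\text{cell}\big]=\mathbb P(J(X)=j\mid\text{cell})-\mathbb P(J(X|_i^\top)=j\mid\text{cell}).$$
By Lemma 3, this is the conditional probability that $J(X)=j$ and $(X,i)$ is critical. Summing gives $\kappa=\mathbb EY_J$.

On each cell of $t^j$, the variable $Y_j$ is a sum of $d_j$ independent centered variables with ranges at most $k$. By (1), $\mathbb P(Y_j^2>k^2d_ju)\le2e^{-2u}$. With the convention $0/0=0$, a union bound gives $\mathbb E\max_jY_j^2/d_j\le C\ln(2m)$. By Cauchy–Schwarz,
$$\kappa\le C\sqrt{\ln(2m)\,\mathbb Ed_J}.\tag{11}$$

*Choosing the order.* So far the order of the SUFs was arbitrary. Choose it uniformly at random. Let $\nu(x)$ be the number of SUFs accepting $x$, and put $\Phi(x)=\sum_{u=1}^{\nu(x)}1/u\le1+\ln m$. When $\nu(x)>0$, the first accepting SUF is uniform among those that accept $x$. Hence the mean of $d_J(x)$ is
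$$\sum_i\frac{\nu(x)-\nu(x|_i^0)}{\nu(x)}\le\sum_i\big(\Phi(x)-\Phi(x|_i^0)\big).$$
The expectation of the right side over $X$ equals
$$\mathbb E\Big[\Phi(X)\sum_i\big(1-k\mathbf 1[X_i=0]\big)\Big]\le(1+\ln m)\sqrt{kbn}.$$
Some order therefore has $\mathbb Ed_J\le(1+\ln m)\sqrt{kbn}$. Substituting in (11) proves (10). □
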